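# Optimal Estimation of Marginal Effects in Generalized Hierarchical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $L^2$ estimation of the $k$th order partial derivatives (marginal effects) of a regression function that is a sum of compositions along a fixed tree. Node $v$ has $r_v$ arguments and Hölder smoothness $p_v>k$. There are $T$ independent observations with sub-Gaussian errors, and the regressor density is bounded above and away from zero on a cube.

When this density is known, the minimax rate is $\max_v T^{-(p_v-k)/(2p_v+\tau_v)}$, up to a logarithm in the case of ties. Here $\tau_v$ is the largest of $r_v$ and the ratios $r_u/p_u$ of the nodes below $v$. A composition can therefore be harder than each of its components. When the density is unknown, a further term appears, which can dominate and which unlabelled regressors reduce. Its exponent is sharp when there are at least three summands and sufficiently many regressors.

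With a known density, ReLU networks fitted separately in each frequency band attain the optimal rate up to logarithms without knowing the tree. With an unknown density, an example shows that such adaptation can cost a power of $T$.

## 1 Introduction

Deep neural networks (DNNs) have become a standard regression tool in econometrics (Chen and White, 1999; Farrell et al., 2021). A main theoretical argument for them is that they avoid the curse of dimensionality when the regression function is a composition of low-dimensional functions (Bauer and Kohler, 2019; Schmidt-Hieber, 2020; Kohler and Langer, 2021; Nagler and Langer, 2026). These results concern prediction. Applied work often needs derivatives, such as elasticities, marginal effects and Lyapunov exponents (Gallant and White, 1992; Shintani and Linton, 2004).

Dong, Gao, Peng and Yan (2023) raise this issue for hierarchical models. They ask how non-differentiability accumulates through the layers of a network with rectified linear units (ReLU), and they approximate the marginal effects of one smooth link applied to linear indices. We ask how well marginal effects can be estimated when several unknown functions are composed.

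**Definition 1.1 (Hierarchical class).** Fix a finite rooted tree in which each internal node $v$ has $r_v$ children and a smoothness $p_v$. A *tree function* on $[0,1]^d$ is computed as follows. Each leaf outputs some coordinate of the argument. Each internal node applies to the outputs of its children a function
$$g_v:[-1,1]^{r_v}\to[-1,1],\qquad \|g_v\|_{C^{p_v}}\le\mathscr C .$$
The class $\mathcal F$ consists of all sums of $K$ tree functions. Below, "node" means internal node, and $u\prec v$ means that $u$ is a proper descendant of $v$.

The model is
$$y_t=f_\star(\mathbf z_t)+\varepsilon_t,\qquad t\in[T],\qquad f_\star\in\mathcal F. \tag{1.1}$$
We may also observe unlabelled regressors $\mathbf z_{T+1},\dots,\mathbf z_n$. The usual setting is $n=T$, and $n=\infty$ means that the regressor density is known. The target is the vector $\nabla^kf_\star$ of all partial derivatives of order $k\ge1$. Put
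$$p_{\min}=\min_v p_v,\qquad \gamma=\max_v r_v/p_v .$$

The optimal prediction rate is $T^{-1/(2+\gamma)}$, the rate of the hardest node. For derivatives, existing theory gives two benchmark exponents:
$$\min_v\frac{p_v-k}{2p_v+r_v}\qquad\text{and}\qquad\frac{1-k/p_{\min}}{2+\gamma}. \tag{1.2}$$
The first comes from applying the lower bound of Stone (1982) to each node. It is also what the dimensionality reduction principle of Stone (1985) would suggest. The second is guaranteed by differentiating a prediction-optimal estimator with values in $\mathcal F$ and interpolating. They agree only when a roughest node also attains $\gamma$, for example when all $p_v$ are equal. We know of no earlier result that closes the gap.

Neither benchmark is correct in general. Define
$$\tau_v=\max\Big\{r_v,\ \max_{u\prec v}\frac{r_u}{p_u}\Big\},\qquad 
\beta=\min_v\frac{p_v-k}{2p_v+\tau_v},\qquad 
\alpha=\frac{1-k/p_{\min}}{\gamma}. \tag{1.3}$$
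We assume independent data, sub-Gaussian errors, a regressor density bounded above and away from zero, $p_{\min}>k$ and $r_v\le d$. Our contributions are as follows.

1. For every tree, the minimax rate with a known density is $T^{-\beta}$, up to a logarithm when the minimum in (1.3) is tied. The order in which the functions are composed affects this rate.
2. With an unknown density, the risk bound gains the term $n^{-\alpha}$. The exponent $\alpha$ is sharp if $K\ge3$ and $d\ge2r_u$ for a node $u$ attaining $\gamma$. Knowledge of the design can thus change the minimax exponent, which happens neither for prediction nor in Stone's problem.
3. The lower bound rests on a masking theorem. Two additive $p$-smooth functions of $r$ variables each, together with a rough and nearly uniform design, can hide *any* function of size $n^{-p/r-\eta}$, for any $\eta>0$.
4. With a known density, a ReLU estimator attains $T^{-\beta}$ up to logarithms without knowing the tree. With an unknown density, we exhibit two classes that each have rate $T^{-1/8}$, while their union has rate no better than $T^{-1/9}$.

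Section 2 develops the approximation theory. Section 3 presents the estimator and the minimax results. Section 4 gives extensions, Section 5 compares exponents in examples, and Section 6 concludes. Appendix A lists preliminary lemmas, and Appendix B contains the proofs.

**Symbols.** We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|_2$ refers to Lebesgue measure on $[0,1]^d$. For $s=m+\vartheta$ with $m\in\mathbb N_0$ and $0<\vartheta\le1$, the norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $m$ and the $\vartheta$-Hölder constants of those of order $m$. Total variation distance is denoted by TV. Constants $c,C>0$ may depend on the fixed model parameters, but not on $T$, $n$ or the unknown functions. Throughout, $T$ is sufficiently large.

## 2 Approximation by Frequency Bands

Differentiation amplifies errors at high frequencies. We therefore approximate each frequency band of $f_\star$ by a separate function, whose complexity is chosen for that band.

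### 2.1 Basic Definitions

**Assumption 1.** The tree, $K\ge1$, $d$ and $\mathscr C\ge1$ are fixed. Every node satisfies $p_v>k$ and $r_v\le d$.

By the chain rule, $\mathcal F$ is then bounded in $C^{p_{\min}}$.

**Definition 2.1 (Bands).** Fix an integer $q\ge p_{\min}$. Partition $[0,1]^d$ into cubes of side $2^{-j}$, and let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree at most $q$. The band projections are $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. Piecewise polynomials are differentiated cube by cube.

**Definition 2.2 (Dictionary).** A dictionary is a countable set $\mathcal D\ni0$ of functions bounded by $K$, with lengths $L(F)$ satisfying
$$L(0)=0,\qquad \sum_{F\ne0}e^{-L(F)}\le T^{-2}.$$

### 2.2 The Design

The first lemma describes how an error in an inner layer affects the derivatives of the output. It is a version of the Hölder continuity of composition operators studied by de la Llave and Obaya (1999).

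**Lemma 2.1.** *Let $1<s<p$. Let $g:[-1,1]^r\to\mathbb R$ and $\mathbf u,\mathbf u':[0,1]^d\to[-1,1]^r$ have $\|g\|_{C^p}$, $\|\mathbf u\|_{C^s}$ and $\|\mathbf u'\|_{C^s}$ bounded by a constant. Then*
$$\|g\circ\mathbf u-g\circ\mathbf u'\|_{C^s}\le C\Big(\|\mathbf u-\mathbf u'\|_{C^s}+\|\mathbf u-\mathbf u'\|_\infty^{1\wedge(p-s)}\Big).$$

The last term couples different layers, and it produces $\tau_v$. Put
$$a(s)=\min_v\,(p_v-s)/\tau_v .$$

**Theorem 2.1.** *Let Assumption 1 hold, and let $f\in\mathcal F$, $\ell\ge1$ and $1<s<p_{\min}$. Obtain $\tilde f$ by replacing every node function $g_v$ with a $[-1,1]$-valued function $\tilde g_v$ such that*
$$\|\tilde g_v\|_{C^{p_v}}\le C,\qquad\|g_v-\tilde g_v\|_\infty\le C\ell^{-p_v/r_v}. \tag{2.1}$$
*Then $\|f-\tilde f\|_\infty\le C\ell^{-1/\gamma}$ and $\|f-\tilde f\|_{C^s}\le C\ell^{-a(s)}$.*

We use two dictionaries.

*The net dictionary.* For $\ell\in\mathbb N$, let each node function range over a sup norm net of radius $\ell^{-p_v/r_v}$ in its own class. By Lemma A1, this gives a set $\mathcal F_\ell\subset\mathcal F$ with $\log|\mathcal F_\ell|\le C\ell$. Take $\mathcal D=\{0\}\cup\bigcup_\ell\mathcal F_\ell$. For $F\neq0$, set $L(F)=\log|\mathcal F_\ell|+\ell+2\log T$, where $\ell$ is the first index with $F\in\mathcal F_\ell$.

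*The ReLU dictionary.* Take all ReLU networks with dyadic rational weights, truncated to $[-K,K]$. Fix a prefix code in which a network with $W$ nonzero weights of $b$ bits each costs $O(W(b+\log W))$ bits. For $F\neq0$, let $L(F)$ be the shortest code length plus $2\log T$. This dictionary does not depend on the tree.

**Lemma 2.2.** *Let Assumption 1 hold, and let $f\in\mathcal F$, $\ell\in[T]$ and $1<s<p_{\min}$. The ReLU dictionary contains an $F$ with $L(F)\le C\ell\log^2T$ and*
$$\|\Delta_j(f-F)\|_2\le C\big(2^{-js}\ell^{-a(s)}+T^{-1}\big)\qquad\text{for all }j\ge0 .$$

## 3 Estimation and a Minimax Theory

**Assumption 2.** The observations are independent. The $\mathbf z_t$ have a common density $\phi$ on $[0,1]^d$ with $1/c_0\le\phi\le c_0$, for a fixed $c_0>1$. The pairs $(\mathbf z_t,\varepsilon_t)$ are identically distributed, with $E[e^{\lambda\varepsilon_t}\mid\mathbf z_t]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$.

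No smoothness of $\phi$ is assumed. The minimax risk is
$$\mathcal R_{T,n}(\mathcal F)=\inf_{\widehat{\mathbf m}}\ \sup\ E\|\widehat{\mathbf m}-\nabla^kf_\star\|_2 ,$$
where the supremum is over $f_\star\in\mathcal F$ and all laws allowed by Assumption 2. When $n=\infty$, the estimator may use $\phi$.

Let $J=\lceil\log_2T\rceil$, $b_n=n^{-1/\gamma}+n^{-1/2}\log n$ and $b_\infty=0$. For $0\le j\le J$ and distinct $F,F'\in\mathcal D$, write
$$\psi=\Delta_j(F-F'),\qquad x=\frac{L(F)+L(F')}{T},\qquad 
\rho=\|\psi\|_2(\sqrt x+b_n)+x. \tag{3.1}$$
The estimator has three steps.

1. **Weights.** If $n=\infty$, set $\omega_t=1/\phi(\mathbf z_t)$. Otherwise, let $\boldsymbol\omega$ be the point of smallest Euclidean norm in $[0,c_0]^n$ such that
$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{t=1}^n\omega_tf(\mathbf z_t)\psi(\mathbf z_t)-\int f\psi\Big|\le\lambda_0\rho\qquad\text{for all }(j,F,F'). \tag{3.2}$$
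If there is no such point, set $\boldsymbol\omega=0$.

2. **One fit per band.** For $0\le j\le J$, let $\widehat F_j$ minimize over $\mathcal D$ the criterion
$$\|\Delta_jF\|_2^2-\frac2T\sum_{t=1}^T\omega_ty_t\,\Delta_jF(\mathbf z_t)+\lambda_1\frac{L(F)}T .$$

3. **Differentiation.** Set $\widehat{\mathbf m}=\sum_{j=0}^J\nabla^k\Delta_j\widehat F_j$.

Here $\lambda_0$, and then $\lambda_1$, are sufficiently large constants. A minimizer exists because only finitely many $F$ have length below any given level. Only piecewise polynomials are differentiated, so the kinks of a ReLU network cause no difficulty.

**Lemma 3.1.** *Under Assumptions 1 and 2, with probability at least $1-C/T$, for all $j\le J$ and $F\in\mathcal D$,*
$$\|\Delta_j(\widehat F_j-f_\star)\|_2\le C\Big(\|\Delta_j(F-f_\star)\|_2+\sqrt{L(F)/T}+b_n\Big).$$

Let $\varrho_T=1$ if all nodes attaining the minimum that defines $\beta$ have the same pair $(p_v,\tau_v)$. Otherwise, let $\varrho_T=\log T$.

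**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $T\le n\le\infty$.*

1. *We have $\mathcal R_{T,n}(\mathcal F)\le C(\varrho_TT^{-\beta}+n^{-\alpha})$. This bound is attained by $\widehat{\mathbf m}$ with the net dictionary, truncated at a large constant.*
2. *We have $\mathcal R_{T,n}(\mathcal F)\ge cT^{-\beta}$, even for a known uniform design and standard normal errors.*
3. *Suppose that $n<\infty$, $K\ge3$, and $d\ge2r_u$ for some node $u$ with $r_u/p_u=\gamma$. Then $\mathcal R_{T,n}(\mathcal F)\ge c_\eta n^{-\alpha-\eta}$ for every $\eta>0$, again with standard normal errors.*

In the usual setting $n=T$, under the conditions of part 3,
$$\mathcal R_{T,T}(\mathcal F)=T^{-\min(\alpha,\beta)+o(1)} .$$
If $\alpha<\beta$, the lower bound applies to every method that uses only the labelled sample, including the derivative of any network trained by least squares. The known-design exponent is recovered exactly when $n\ge T^{\beta/\alpha-o(1)}$. If $\gamma\le2$, then $\alpha>\beta$, and an unknown density costs nothing for any $K$.

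To see why $\tau_v$ appears, let an outer function oscillate at wavelength $h$ with amplitude $h^{p_v}$. An inner function can reverse the sign of this oscillation by moving its argument by $h$. It can do so independently on about $h^{-r_u/p_u}$ cubes. The resulting uncertainty does not affect the prediction rate, but differentiation multiplies it by $h^{-k}$.

Part 3 follows from the next theorem. Write $\mathbf z^{(1)}=(z_1,\dots,z_r)$ and $\mathbf z^{(2)}=(z_{r+1},\dots,z_{2r})$.

**Theorem 3.2 (Masking).** *Let $p>0$, $\eta>0$ and $d\ge2r$. Let $w_n$ be any measurable functions on $[0,1]^d$ with $\|w_n\|_\infty\le n^{-p/r-\eta}$. For large $n$ there are jointly distributed random functions $g_1,g_2$ on $\mathbb R^r$ and random densities $\phi^+,\phi^-$ with the following properties.*

1. *Uniformly over realizations, $\|g_i\|_{C^p}\to0$, $\|g_i\|_\infty\le n^{-p/r}$ and $\|\phi^\pm-1\|_\infty\to0$.*
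2. *Put $g(\mathbf z)=g_1(\mathbf z^{(1)})+g_2(\mathbf z^{(2)})$. Let $P^+$ be the mixture law of $n$ labelled observations with density $\phi^+$, regression function $g+w_n$ and standard normal errors. Define $P^-$ in the same way from $\phi^-$ and $g$. Then $\mathrm{TV}(P^+,P^-)\to0$.*

When $r>2p$, the hidden function can be much larger than $n^{-1/2}$, and its form can be completely known. The proof perturbs the design recursively, so that every small cluster of nearby observations has almost the same law under the two hypotheses.

## 4 Extensions

**Unknown architecture.** DNNs adapt to an unknown hierarchy for prediction. For marginal effects, this remains possible when the design is known.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold, with $n=\infty$ and $p_{\min}\le q$. Use the ReLU dictionary, with $\lambda_1$ depending only on $(c_0,K,d,q)$. Then, uniformly over $f_\star\in\mathcal F$, with probability at least $1-C/T$,*
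$$\|\widehat{\mathbf m}-\nabla^kf_\star\|_2\le CT^{-\beta}\log^2T .$$

Knowledge of the design cannot be dropped, even for trees with a single node.

**Proposition 4.1.** *Let $k=K=1$ and $d=16$. Let $\mathcal F^{(1)}$ and $\mathcal F^{(2)}$ be the one-node classes with $(r,p)=(1,3/2)$ and $(r,p)=(16,4)$. Then*
$$\mathcal R_{T,T}(\mathcal F^{(1)})\asymp\mathcal R_{T,T}(\mathcal F^{(2)})\asymp T^{-1/8},\qquad 
\mathcal R_{T,T}(\mathcal F^{(1)}\cup\mathcal F^{(2)})\ge cT^{-1/9}.$$

**Time series.** Suppose that $(\mathbf z_t,y_t)$ is strictly stationary and absolutely regular with geometrically decaying coefficients. Suppose also that its marginal law is as in Assumption 2, and that $n\in\{T,\infty\}$. Keep every $\lceil C\log T\rceil$th observation. The retained sample is within $1/T$ of an independent sample in total variation (Yu, 1994). Hence Theorem 3.1.1 and Theorem 4.1 hold with the sample size replaced by $T/\log T$.

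**Linear indices.** Leaves may output unknown indices $\mathbf z^\top\boldsymbol\theta$ with $\sum_i|\theta_i|\le1$. Such a leaf is a node with $d$ arguments and any smoothness we wish. For a large enough smoothness, it changes none of $\alpha$, $\beta$ and $\varrho_T$. Coordinates are special indices, so the lower bounds also persist. Theorem 3.1 is therefore unchanged.

## 5 A Comparison of Exponents

Take $k=1$, and let $f_\star$ be a sum of three terms. Each term is a univariate outer function of smoothness 2, applied to an inner function with $r$ arguments and smoothness $p$. Let $d=2r$. Table 1 reports the exponent $e$ in the rate $T^{-e}$.

**Table 1: Exponents for the gradient**

| Inner $(r,p)$ | Nodewise benchmark | Minimax, known design | Minimax, $n=T$ | Interpolation benchmark |
|---|---|---|---|---|
| $(8,2)$ | 1/12 | 1/12 | 1/12 | 1/12 |
| $(8,4)$ | 3/16 | 1/6 | 1/6 | 1/8 |
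| $(40,8)$ | 1/8 | 1/9 | 1/10 | 1/14 |

In the second row, the interaction between layers determines the rate. In the third, all four exponents differ, and about $T^{10/9}$ unlabelled regressors are needed to reach the known-design rate.

## 6 Conclusion with Discussion

**Connection with earlier studies.** The closest result on compositions is that of Juditsky, Lepski and Tsybakov (2009). They estimate a two-layer function in the sup norm. Their lower bound also moves a fine outer function by perturbing the inner one, and their rate also involves a ratio of dimension to inner smoothness.

Estimating derivatives level by level follows Donoho (1995), and penalizing description length follows Barron and Cover (1991). The weights in (3.2) adapt the balancing methods of Hirshberg and Wager (2021) and Gu et al. (2026), which concern scalar functionals. Correlated perturbations of the design and the regression function appear in Robins et al. (2009). Aronow and Lopatto (2026) study the effect of a rough design on variance estimation. Moment matching between priors is used by Lepski, Nemirovski and Spokoiny (1999). Theorem 3.2 combines these lower bound ideas with a recursive construction for clusters of any fixed size.

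**Limitations.** The estimators use exhaustive search, and we make no computational claim. We have not determined whether the logarithm in the tied case is necessary. The lower bound for the design term loses a factor $n^{\eta}$. When $K\le2$, or $d$ is too small for Theorem 3.1.3, the design term is only an upper bound.

In summary, the hardest node determines the prediction rate of a hierarchical model. The rate for its marginal effects also depends on which nodes feed which, and on what is known about the regressors.

## Appendix A: Preliminary Lemmas

**Lemma A1.** *On a cube in $\mathbb R^r$, the following hold.*

1. *A bounded subset of $C^p$ contains a sup norm $\epsilon$-net of log-cardinality at most $C\epsilon^{-r/p}$.*
2. *For $0<s<p$, $\|g\|_{C^s}\le C\|g\|_\infty^{1-s/p}\|g\|_{C^p}^{s/p}$.*
3. *The space $C^s$ is an algebra, and its elements extend to $\mathbb R^r$ with comparable norm. If $s\ge1$ and $\|\mathbf u\|_{C^s}\le C$, then $\|g\circ\mathbf u\|_{C^s}\le C\|g\|_{C^s}$.*

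Part 1 is due to Kolmogorov and Tikhomirov (1959). For parts 2 and 3, see Hörmander (1976, Appendix A).

**Lemma A2.** *The following hold for all $j\ge0$.*

1. *We have $\|\Delta_jg\|_\infty\le C\|g\|_\infty$, and $\|\Delta_jg\|_\infty\le C2^{-js}\|g\|_{C^s}$ for $0<s\le q$.*
2. *We have $\|\nabla^k\Delta_jg\|_2\le C2^{jk}\|\Delta_jg\|_2$.*
3. *For $k<s\le q$, $\|\nabla^k(g-\Pi_jg)\|_2\le C2^{-j(s-k)}\|g\|_{C^s}$.*

*Proof.* Rescale each cube to the unit cube, where all norms on polynomials of degree at most $q$ are equivalent. This gives the first inequality and part 2. For the rest, first subtract on each cube a Taylor polynomial of $g$, which $\Pi_j$ reproduces. ∎

The next lemma gives two standard reductions (Tsybakov, 2009, Chapter 2). Errors are standard normal in Lemmas A3 and A4.

**Lemma A3.**

1. *Suppose the class contains $f_0+\sum_{i\le M}\zeta_i\Psi_i$ for all $\zeta\in\{0,1\}^M$. Suppose the $\Psi_i$ have disjoint supports, $T\|\Psi_i\|_2^2\le C$ and $\|\nabla^k\Psi_i\|_2^2\ge A^2/M$. Then the minimax risk under the uniform design is at least $cA$.*
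2. *Suppose two priors have mixture laws within total variation distance $1/2$. Suppose their values of $\nabla^kf$ are always at least $A$ apart in $L^2$. Then the minimax risk is at least $A/8$.*

**Lemma A4.** *Let $(\Phi^\pm,f^\pm)$ be random functions with $3/4\le\Phi^\pm\le5/4$. Let $P^\pm$ be the mixture law of $n$ observations with density proportional to $\Phi^\pm$ and regression function $f^\pm$.*

*Let $Q^\pm$ be the law of the following experiment. Draw $3n$ uniform points, and keep each point $\mathbf z$ with probability $\Phi^\pm(\mathbf z)/2$. Record all points, which ones are kept, and the responses of those kept. Then*
$$\mathrm{TV}(P^+,P^-)\le\mathrm{TV}(Q^+,Q^-)+o(1).$$

*Proof.* Continue drawing indefinitely. The first $n$ kept observations have law $P^\pm$. Given the random functions, each draw is kept independently with probability at least $3/8$. So these observations occur among the first $3n$ draws with probability $1-o(1)$. ∎

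## Appendix B: Proofs

**Proof of Lemma 2.1.**

Write $s=m+\vartheta$ with $m\ge1$ and $0<\vartheta\le1$. Each derivative of $g\circ\mathbf u$ of order at most $m$ is a finite sum of terms $(G\circ\mathbf u)P(\mathbf u)$. Here $G$ is a derivative of $g$ of order at most $m$, and $P(\mathbf u)$ is a product of derivatives of $\mathbf u$ of order at most $m$. Since $C^\vartheta$ is an algebra,
$$\|P(\mathbf u)-P(\mathbf u')\|_{C^\vartheta}\le C\|\mathbf u-\mathbf u'\|_{C^s}.$$
It remains to bound $H=G\circ\mathbf u-G\circ\mathbf u'$ in $C^\vartheta$.

Put $b=(p-m)\wedge(1+\vartheta)$ and $\delta=\|\mathbf u-\mathbf u'\|_\infty$. Then $b-\vartheta=1\wedge(p-s)$, and $G$ extends to $\mathbb R^r$ with bounded $C^b$ norm. In particular, $\|H\|_\infty\le C\delta^{1\wedge b}\le C\delta^{b-\vartheta}$.

Fix two points $\mathbf z,\mathbf z'$ at distance $h$. If $b\le1$, then
$$|H(\mathbf z)-H(\mathbf z')|\le C(\delta\wedge h)^b\le Ch^\vartheta\delta^{b-\vartheta}.$$
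If $b>1$, put $A=\mathbf u(\mathbf z)$, $D=\mathbf u'(\mathbf z)-A$ and $E=\mathbf u(\mathbf z')-A$. The point $\mathbf u'(\mathbf z')$ is within $Ch\|\mathbf u-\mathbf u'\|_{C^s}$ of $A+D+E$, and $G$ is Lipschitz. Also,
$$|G(A)-G(A+D)-G(A+E)+G(A+D+E)|\le C\min(\delta h^{b-1},h\delta^{b-1})\le Ch^\vartheta\delta^{b-\vartheta},$$
because $b-1\le\vartheta\le1$. Together these give the required Hölder bound on $H$. ∎

**Proof of Theorem 2.1.**

It suffices to treat one summand. Let $\mathbf u_v$ and $\tilde{\mathbf u}_v$ be the input vectors of node $v$ in $f$ and $\tilde f$. They are bounded in $C^s$ by Lemma A1.3. All node functions are Lipschitz, so induction from the leaves gives
$$\|\mathbf u_v-\tilde{\mathbf u}_v\|_\infty\le C\sum_{u\prec v}\ell^{-p_u/r_u}\le C\ell^{-1/\tau_v}. \tag{B.1}$$
The same argument gives $\|f-\tilde f\|_\infty\le C\ell^{-1/\gamma}$.

The output error at $v$ is
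$$(g_v\circ\mathbf u_v-g_v\circ\tilde{\mathbf u}_v)+(g_v-\tilde g_v)\circ\tilde{\mathbf u}_v .$$
By (2.1) and Lemma A1, the second term has $C^s$ norm at most $C\ell^{-(p_v-s)/r_v}$. By Lemma 2.1 and (B.1), the first has $C^s$ norm at most
$$C\|\mathbf u_v-\tilde{\mathbf u}_v\|_{C^s}+C\ell^{-(p_v-s)/\tau_v}.$$
Here, if $p_v-s\ge1$, the sup norm term in Lemma 2.1 is absorbed by the $C^s$ term. Since $\tau_v\ge r_v$, induction from the leaves completes the proof. ∎

**Proof of Lemma 2.2.**

Fix a node function $g$ with parameters $(r,p)$. Write $p=m+\vartheta$ and $M=\lceil\ell^{1/r}\rceil$. Let $\{B_i\}$ be the tensor product B-splines of degree $m+2$ and mesh $1/M$ whose supports meet the cube. They form a partition of unity there. Let $P_i$ be the degree $m$ Taylor polynomial of $g$ at a point of the cube in the support of $B_i$. Put $\bar g=\sum_iP_iB_i$.

On the support of $B_{i_0}$ we have $\bar g-P_{i_0}=\sum_i(P_i-P_{i_0})B_i$. By Taylor's theorem, its derivatives of order $l\le m+1$ are $O(M^{l-p})$. Hence derivatives of $\bar g-g$ of order $l\le m$ are $O(M^{l-p})$, and derivatives of $\bar g$ of order $m+1$ are $O(M^{1-\vartheta})$. Use the first bound at distances above $1/M$ and the second at smaller distances. This gives $\|\bar g\|_{C^p}\le C$. Thus $\tilde g=\bar g/\max(1,\|\bar g\|_\infty)$ satisfies (2.1).

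A univariate B-spline is a linear combination of powers of shifted ReLUs. The resulting $\tilde f$ is therefore computed by a circuit of bounded depth and size $O(\ell)$, with affine, ReLU and product gates. All coefficients and intermediate values are at most $T^C$ in absolute value.

Round the coefficients to $O(\log T)$ bits. Replace each product gate by the ReLU multiplication network of Yarotsky (2017); see also Dong et al. (2023, Lemma 2.1). On inputs bounded by $T^C$, this network attains accuracy $T^{-C'}$ with $O(\log T)$ dyadic weights of $O(\log T)$ bits each. The circuit has bounded depth, so errors grow by at most a fixed power of $T$.

For large $C'$, we obtain a network $F$ with $\|F-\tilde f\|_\infty\le1/T$ and code length $O(\ell\log^2T)$. Theorem 2.1 and Lemma A2.1 now give the result. ∎

**Proof of Lemma 3.1.**

We first show that, with probability at least $1-C/T$, all triples $(j,F,F')$ in (3.1) satisfy
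$$\Big|\frac1T\sum_{t=1}^T\omega_ty_t\psi(\mathbf z_t)-\int f_\star\psi\Big|\le C_1\rho. \tag{B.2}$$
By Definition 2.2, the sum of $e^{-Tx}$ over all triples is at most $3(J+1)T^{-2}$. So for each triple we may exclude events of probability $Ce^{-Tx}$. Note that $\|\psi\|_\infty\le C$.

Suppose $n=\infty$. The summands in (B.2) are independent, with mean $\int f_\star\psi$. For $m\ge2$, their $m$th absolute moments are at most $m!\,C^m\|\psi\|_2^2$. Bernstein's inequality gives (B.2), with $C_1$ depending only on $(c_0,K,d,q)$.

Now suppose $n<\infty$. Let $Z$ be the left side of (3.2) evaluated at the weights $1/\phi(\mathbf z_t)$. By Theorem 2.1, the sup norm entropy of $\mathcal F$ at radius $\epsilon$ is at most $C\epsilon^{-\gamma}$. Symmetrization and Dudley's bound, truncated at $n^{-1/\gamma}$, give
$$EZ\le C\|\psi\|_2\Big(n^{-1/\gamma}+n^{-1/2}\int_{n^{-1/\gamma}}^{2K}\epsilon^{-\gamma/2}\,d\epsilon\Big)\le C\|\psi\|_2\,b_n .$$
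Since $T\le n$, Talagrand's inequality (Bousquet, 2002) gives $Z\le2EZ+C(\|\psi\|_2\sqrt x+x)$, except with probability $e^{-Tx}$. Thus (3.2) is feasible outside the excluded events when $\lambda_0$ is large.

By Bernstein's inequality, we may also assume that the averages of $\psi^2$ over the first $T$ points and over all $n$ points are at most $C(\|\psi\|_2^2+x)$.

The constraints (3.2) define a closed convex set and treat the $n$ points symmetrically. Its minimum norm point is therefore permutation equivariant. Given the unordered regressors, the pairs $(\mathbf z_t,\omega_t)_{t\le T}$ are a sample without replacement from all $n$ pairs. Bernstein's inequality applies to such samples (Hoeffding, 1963, Theorem 4). Except with probability $2e^{-Tx}$, it gives
$$\Big|\frac1T\sum_{t\le T}\omega_t(f_\star\psi)(\mathbf z_t)-\frac1n\sum_{t\le n}\omega_t(f_\star\psi)(\mathbf z_t)\Big|\le C(\|\psi\|_2\sqrt x+x).$$
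Given all regressors, the weights are fixed and the errors are independent and sub-Gaussian. So $T^{-1}\sum_{t\le T}\omega_t\varepsilon_t\psi(\mathbf z_t)$ obeys the same bound. Together with (3.2), this proves (B.2).

Finally, fix $j$ and $F$, and take $F'=\widehat F_j$. The case $F'=F$ is trivial. Put $\hat e=\|\Delta_j(F'-f_\star)\|_2$ and $e=\|\Delta_j(F-f_\star)\|_2$. Since $\Delta_j$ is an orthogonal projection, minimality and (B.2) give
$$\hat e^2+\lambda_1L(F')/T\le e^2+\lambda_1L(F)/T+2C_1\rho .$$
As $\|\psi\|_2\le\hat e+e$,
$$2C_1\rho\le\tfrac12(\hat e^2+e^2)+(8C_1^2+2C_1)x+8C_1^2b_n^2 .$$
For $\lambda_1\ge8C_1^2+2C_1$, it follows that $\hat e^2\le3e^2+4\lambda_1L(F)/T+16C_1^2b_n^2$. ∎

**Proof of Theorem 3.1.1 and Theorem 4.1.**

Work on the event of Lemma 3.1, and put $\hat e_j=\|\Delta_j(\widehat F_j-f_\star)\|_2$. By Lemma A2,
$$\|\widehat{\mathbf m}-\nabla^kf_\star\|_2\le C\sum_{j=0}^J2^{jk}\hat e_j+CT^{-(p_{\min}-k)}. \tag{B.3}$$
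The last term is $O(T^{-\beta})$.

Let $T'=T$ for the net dictionary and $T'=T/\log^2T$ for the ReLU dictionary. Put $b=b_n+T^{-1/2}\log T$. Fix $s\in(1,p_{\min})$ and write $a=a(s)$. Combining Lemma 3.1 with Theorem 2.1 or Lemma 2.2 gives
$$\hat e_j\le C\big(2^{-js}\ell^{-a}+\sqrt{\ell/T'}+b\big)\qquad\text{for all }\ell\in[T].$$
We also have $\hat e_j\le C2^{-jp_{\min}}$. For the net dictionary this holds because $\widehat F_j\in\mathcal F$. For Theorem 4.1 it follows from Lemma 3.1 with $F=0$ and $b_\infty=0$. Choosing $\ell=\lceil(T'4^{-js})^{1/(2a+1)}\rceil$, we obtain
$$2^{jk}\hat e_j\le C\,2^{j\{k-s/(2a+1)\}}(T')^{-a/(2a+1)}+C\,2^{jk}\min(b,2^{-jp_{\min}}). \tag{B.4}$$

The second terms in (B.4) sum to at most $Cb^{1-k/p_{\min}}$. This is at most $C(n^{-\alpha}+T^{-\beta})$, because $\beta<(1-k/p_{\min})/2$.

For the first terms, take $s_0=k/(1-2\beta)>1$. For each node,
$$\frac{p_v-s_0}{\tau_v}\ge\frac\beta{1-2\beta}\iff\frac{p_v-k}{2p_v+\tau_v}\ge\beta,$$
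and equality holds on both sides together. Hence $s_0<p_{\min}$ and $a(s_0)=\beta/(1-2\beta)$. At $s=s_0$, the first term in (B.4) equals $C(T')^{-\beta}$ for every $j$. Summing over $j$ proves Theorem 4.1, since $2\beta<1$. It also proves the bound in Theorem 3.1.1 with $\varrho_T=\log T$.

Suppose all minimizing nodes share one pair $(p,\tau)$. Then $a(s)=(p-s)/\tau$ near $s_0$. With $\Lambda=T^{1/(2p+\tau)}$, the first term in (B.4) for the net dictionary is
$$CT^{-\beta}(2^j/\Lambda)^{k-s/(2a(s)+1)} .$$
The exponent is strictly decreasing in $s$ and vanishes at $s_0$. Take $s$ slightly below $s_0$ when $2^j\le\Lambda$, and slightly above $s_0$ otherwise. The two geometric sums are $O(T^{-\beta})$.

Finally, truncation at a bound for the derivatives in $\mathcal F$ cannot increase the error. After truncation, the exceptional event contributes $O(1/T)$ to the risk. ∎

**Proof of Theorem 3.1.2.**

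Coordinate projections are admissible node functions, and so is zero. We can therefore feed any chosen coordinates to a node, pass its output to any ancestor, and set the other summands to zero. Fix a smooth function $\chi$ with values in $[0,1]$, supported inside the unit cube and equal to one on a smaller cube.

First fix a node $v$. Take $h\asymp T^{-1/(2p_v+r_v)}$ with $1/h$ an integer. Place the bumps $ch^{p_v}\chi(\mathbf x/h-\mathbf i)$ on the $h^{-r_v}$ cubes of side $h$. Lemma A3.1 gives the lower bound $cT^{-(p_v-k)/(2p_v+r_v)}$.

Now fix $u\prec v$. For a large integer $M$, put $h=cM^{-p_u}$ and
$$g_u(\mathbf x)=\frac{x_1}2+h\sum_{\mathbf i\in\{0,\dots,M-1\}^{r_u}}\zeta_{\mathbf i}\,\chi(M\mathbf x-\mathbf i),\qquad 
g_v(x)=ch^{p_v}\cos(\pi x/h),$$
where $\zeta_{\mathbf i}\in\{0,1\}$ and $x$ is the input of $v$ that comes from $u$. Both functions are admissible for small $c$.

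The composition has the form $f_0+\sum_{\mathbf i}\zeta_{\mathbf i}\Psi_{\mathbf i}$. The $\Psi_{\mathbf i}$ have disjoint supports and satisfy $\|\Psi_{\mathbf i}\|_2^2\le Ch^{2p_v}M^{-r_u}$. Where the bump equals one,
$$\Psi_{\mathbf i}(\mathbf z)=-2ch^{p_v}\cos\{\pi z_1/(2h)\}.$$
This region has side of order $1/M$, which is much larger than $h$ because $p_u>1$. Hence $\|\nabla^k\Psi_{\mathbf i}\|_2^2\ge ch^{2(p_v-k)}M^{-r_u}$.

Choose $M$ so that $h\asymp T^{-1/(2p_v+r_u/p_u)}$. Lemma A3.1 gives the lower bound $ch^{p_v-k}$. The maximum of all these bounds is $cT^{-\beta}$. ∎

**Proof of Theorem 3.2.**

Steps 1–3 give a finite construction that does not depend on $n$. Step 4 applies it.

*Step 1: schemes and good configurations.* Consider points $x=(x^1,x^2,x^0)\in\mathbb R^r\times\mathbb R^r\times[-1,1]$. For each *colour* $i\in\{1,2\}$, put $c_i(x)=\lfloor x^i\rfloor\in\mathbb Z^r$. A *field* is a family of independent uniform signs indexed by $\mathbb Z^r$, with an assigned colour.

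A *scheme* $(\Phi^+,\Phi^-,G)$ is built from finitely many independent fields as follows.

- The function $G(x)$ is a finite sum of terms $\sum_{c\in\mathbb Z^r}\xi(c)B(x^i-c)$, where $\xi$ is a field of colour $i$ and $B\in C_c^\infty(\mathbb R^r)$.
- We have $\Phi^\pm(x)=1+\delta P^\pm$. Here $P^\pm$ is a polynomial in a parameter $\delta$ and in finitely many signs $\xi(c_i(x)+o)$, with $o\in\mathbb Z^r$ and $i$ the colour of $\xi$. Its coefficients are bounded measurable functions of $x$.

The *transforms* of a scheme at a configuration $S=(x_1,\dots,x_m)$ are
$$Z^\pm(S)=E\prod_{t=1}^m\Phi^\pm(x_t)\exp\{u_tG(x_t)\}.$$
They are power series in $(\delta,u_1,\dots,u_m)$ with constant term one. The *order* of a series is its lowest total degree. We combine independent schemes by multiplying their $\Phi^\pm$ and adding their $G$. This multiplies their transforms.

The *$R$-graph* of $S$ joins distinct $s,t$ by an edge of colour $i$ whenever $|c_i(x_s)-c_i(x_t)|_\infty\le R$. Call $S$ *$R$-good* if this graph has no simple cycle containing both colours. Two edges of different colours joining the same pair count as such a cycle. Goodness passes to subconfigurations and to smaller $R$.

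We prove the following claim.

> For all positive integers $N$ and $\nu_0$, there are a scheme and an $R$ such that
> $$W(S):=Z^+(S)\exp\Big\{\delta^N\sum_tu_tx_t^0\Big\}-Z^-(S) \tag{B.5}$$
> has order at least $\nu_0$ for every $R$-good $S$ with at most $N$ points.

*Step 2: one correction.* A *pattern* is a tree on $[m]$ in which each edge $e=(s,t)$ has a colour $i_e$ and an offset $o_e\in\mathbb Z^r$. A configuration *fits* the pattern if $c_{i_e}(x_s)=c_{i_e}(x_t)+o_e$ for all edges. An *$i$-group* is a connected component, possibly a singleton, of the graph on $[m]$ formed by the pattern's edges of colour $i$. We use two facts.

(F1) Suppose $S$ is $R$-good and fits a pattern with offsets at most $R$. If the $R$-graph joins $s$ and $t$ in colour $i$, then $s$ and $t$ lie in the same $i$-group. Otherwise, that edge and the tree path from $s$ to $t$ would form a cycle with both colours.

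(F2) Each $u_s$ is a linear combination of the group sums $\sum_{t\in\Gamma}u_t$. To see this, take the groups as vertices, and let each $s\in[m]$ be an edge joining its 1-group to its 2-group. This graph is connected and has $m+1$ vertices and $m$ edges, so it is a tree. Delete the edge $s$ and choose one of the two sides. On that side, the total of the 1-group sums minus the total of the 2-group sums equals $\pm u_s$.

Fix a pattern with offsets at most $R$, bounded functions $b_1,\dots,b_m$, and an integer $\kappa\ge m$. Fix also a list of groups $\Gamma_1,\dots,\Gamma_{l_0}$, which may be empty or have repetitions. Define the *elementary term*
$$\mathcal E(S)=\delta^\kappa\sum_\pi I\{(x_{\pi(1)},\dots,x_{\pi(m)})\text{ fits}\}\prod_{s=1}^mb_s(x_{\pi(s)})\prod_{l=1}^{l_0}\sum_{s\in\Gamma_l}u_{\pi(s)},$$
where $\pi$ runs over the permutations of $[m]$. We construct a scheme with transforms $Y^\pm$, and an $R'\ge R$, such that:

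- (a) $Y^+-Y^-$ is always divisible by $\delta^\kappa$;
- (b) $Y^+=Y^-$ on configurations with fewer than $m$ points;
- (c) on $R'$-good configurations with $m$ points, $Y^+-Y^-+\mathcal E$ has order greater than $\kappa+l_0$.

Take independent fields $\sigma_e$, one for each edge, and $\xi_l$, one for each listed group. Give them the corresponding colours $i_e$ and $i_l$. Choose a representative $s_l\in\Gamma_l$.

Define $V_1,\dots,V_m$ by starting from $b_1,\dots,b_m$ and multiplying as follows. For each edge $e=(s,t)$, multiply $V_s(x)$ by $\sigma_e(c_{i_e}(x))$ and $V_t(x)$ by $\sigma_e(c_{i_e}(x)+o_e)$. For each $l$, multiply $V_{s_l}(x)$ by $\xi_l(c_{i_l}(x))$.

Let $B\in C_c^\infty$ equal one on $[-mR-1,mR+1]^r$. Choose $R'$ so that its support lies in $[-R'+1,R'-1]^r$. Set
$$\Phi^\pm=1\mp\tfrac12\delta^{\kappa-m+1}V_1+\delta\sum_{s=2}^mV_s,\qquad 
G(x)=\sum_{l}\sum_{c}\xi_l(c)B(x^{i_l}-c).$$

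Expand the product defining $Y^\pm$, and let $n_s$ be the number of factors $V_s$ in a given term. Only terms with $n_1$ odd contribute to $Y^+-Y^-$. Reversing all signs of the field $\sigma_e$ shows that a term has mean zero unless $n_s+n_t$ is even for $e=(s,t)$. The pattern is connected, so every contributing term has all $n_s$ odd. This proves (a) and (b).

With exactly $m$ points, each $V_s$ must occur once, at some point $x_{\pi(s)}$. Averaging over the fields $\sigma_e$ gives the indicator in $\mathcal E$. Averaging over $\xi_l$ gives
$$\sinh(A_{c^*})\prod_{c\ne c^*}\cosh(A_c),\qquad\text{where } A_c=\sum_tu_tB(x_t^{i_l}-c),\quad c^*=c_{i_l}(x_{\pi(s_l)}).$$
This equals $A_{c^*}$ plus terms of higher degree. When the indicator is one, $B(x_t^{i_l}-c^*)=1$ for $t\in\pi(\Gamma_l)$. It vanishes for all other $t$, by (F1) applied with $R'$. Thus $A_{c^*}=\sum_{s\in\Gamma_l}u_{\pi(s)}$, which proves (c).

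*Step 3: induction.* We maintain the following three properties, for some $R$:

1. $W$ is divisible by $\delta^N$ on every configuration.
2. $W$ has order at least $\nu_0$ on $R$-good configurations with fewer than $m$ points.
3. $W$ has order at least $\nu$ on $R$-good configurations with $m$ points.

The scheme $(1,1,0)$ satisfies them with $m=1$ and $\nu=0$. Suppose they hold with $m\le N$ and $\nu<\nu_0$. We show how to increase $\nu$ by one.

Enlarge $R$ so that two points not joined in colour $i$ use disjoint signs from all fields of that colour. Let $D(S)$ be the homogeneous part of degree $\nu$ of $W(S)$, for $R$-good $S$ with $m$ points.

If the $R$-graph of $S$ is disconnected, both terms of (B.5) factor over its components. Then $D(S)=0$ by property 2.

Otherwise, let the *type* of $S$ record all edges of its $R$-graph, with their colours and offsets $c_i(x_s)-c_i(x_t)$. There are finitely many types. The type determines which signs at different points are the same random variable. On a fixed type, $D$ is therefore a finite sum of terms
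$$\delta^\kappa\prod_sb_s(x_s)\times(\text{a monomial in }u\text{ of degree }\nu-\kappa),$$
with bounded $b_s$. By property 1, only $\kappa\ge N\ge m$ is needed.

For each connected type that occurs, choose a spanning tree, which is a pattern. By (F1), the type of any $R$-good configuration fitting this pattern is determined by the pattern. Among $R$-good configurations, having this type is thus equivalent to fitting the pattern.

Use (F2) to express each monomial in $u$ through products of group sums. Since $D$ is symmetric in the pairs $(x_s,u_s)$, we may also average over permutations. This writes $D$ as a finite sum of elementary terms, each with $\kappa+l_0=\nu$.

For each of these terms, combine the current scheme with an independent scheme from Step 2. The new difference is
$$W\prod Y^++Z^-\Big(\prod Y^+-\prod Y^-\Big).$$
Replace $R$ by the largest $R'$. Properties 1 and 2 persist by (a) and (b). By (c), on good configurations with $m$ points there are no terms of degree below $\nu$, and the degree $\nu$ part is $D-D=0$.

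When $\nu$ reaches $\nu_0$, increase $m$ by one and reset $\nu$ to zero. The claim follows after finitely many steps. We enlarge the final $R$ so that distinct components of an $R$-graph use disjoint signs.

*Step 4: the two experiments.* Put $\eta'=\eta r/(3p)$, and fix an integer $N>1/\eta'$. Set
$$M=\lceil n^{(1+\eta')/r}\rceil,\qquad\delta=n^{-\eta/(3N)},\qquad\epsilon=n^{-p/r-2\eta/3}.$$
Fix $\nu_0$ such that $\max(\delta,\epsilon)^{\nu_0}\le n^{-2}$, and take the scheme given by the claim. Since $\epsilon\delta^N=n^{-p/r-\eta}$, we may define
$$x(\mathbf z)=\Big(M\mathbf z^{(1)},\ M\mathbf z^{(2)},\ \frac{w_n(\mathbf z)}{\epsilon\delta^N}\Big),\qquad g(\mathbf z)=\epsilon G(x(\mathbf z)),\qquad\phi^\pm(\mathbf z)\propto\Phi^\pm(x(\mathbf z)).$$
Let $g_1,g_2$ be the parts of $g$ of each colour. Then $\|g_i\|_\infty\le C\epsilon$, $\|g_i\|_{C^p}\le C\epsilon M^p\to0$ and $\Phi^\pm=1+O(\delta)$. This proves part 1.

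For part 2, use Lemma A4 with $f^+=g+w_n$ and $f^-=g$. Consider the $R$-graph of the images of the $3n$ uniform points. In a simple cycle containing both colours, the edges of each colour form a forest, and the two coordinate blocks are independent. The expected number of such cycles of length at most $N$ is therefore at most
$$C\sum_{m=2}^N(nM^{-r})^m\to0 .$$
The expected number of trees with $N+1$ vertices is at most $Cn(nM^{-r})^N\to0$. With probability tending to one, every component is thus $R$-good and has at most $N$ points.

Condition on such a set of points. Components are independent under both hypotheses. Let $\varphi$ be the standard normal density. For a subset $S$ of a component, put
$$H_S^\pm(\mathbf y)=E\prod_{t\in S}\Phi^\pm(x_t)\,\varphi\big(y_t-f^\pm(\mathbf z_t)\big).$$
Expand the product of normal densities in $(f^\pm(\mathbf z_t))_{t\in S}$ up to total degree $\nu_0-1$. The remainder has $L^1$ norm $O(\epsilon^{\nu_0})$.

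In $H_S^+-H_S^-$, the coefficient of $\partial^{\mathbf a}\prod_t\varphi(y_t)$ is $(-\epsilon)^{|\mathbf a|}$ times the coefficient of $u^{\mathbf a}$ in $W(S)$. The latter is a polynomial in $\delta$ with bounded degree and coefficients. By the claim, it is divisible by $\delta^{\nu_0-|\mathbf a|}$. Hence
$$\|H_S^+-H_S^-\|_{L^1}\le C\max(\delta,\epsilon)^{\nu_0}\le Cn^{-2}.$$

The joint density of keeping exactly the subset $A$ of a component and observing its responses is
$$E\prod_{t\in A}\tfrac12\Phi^\pm(x_t)\,\varphi\big(y_t-f^\pm(\mathbf z_t)\big)\prod_{t\notin A}\big(1-\tfrac12\Phi^\pm(x_t)\big).$$
Expanding the last product expresses this as a bounded linear combination of marginals of the $H_S^\pm$. So each component contributes at most $Cn^{-2}$ to the total variation distance. There are at most $3n$ components, and therefore $\mathrm{TV}(Q^+,Q^-)\to0$. ∎

**Proof of Theorem 3.1.3.**

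If $p_u=p_{\min}$, then $\beta\le(1-k/p_{\min})/(2+\gamma)<\alpha$, and part 2 suffices. Suppose $p_u>p_{\min}$. It is enough to treat small $\eta$. Put
$$A=n^{-1/\gamma-\eta},\qquad w_n(\mathbf z)=A\cos\big(A^{-1/p_{\min}}z_1/2\big).$$
A roughest node can compute $w_n$, and $\|\nabla^kw_n\|_2\asymp A^{1-k/p_{\min}}$.

Apply Theorem 3.2 with $(r,p)=(r_u,p_u)$. Since $K\ge3$, both $g$ and $g+w_n$ belong to $\mathcal F$. Both densities satisfy Assumption 2 for large $n$. By Lemma A1.2, every realization satisfies
$$\|\nabla^kg\|_\infty\le Cn^{-(1-k/p_u)/\gamma}=o\big(A^{1-k/p_{\min}}\big)$$
when $\eta$ is small.

The targets under the two priors are thus separated by $cA^{1-k/p_{\min}}\ge cn^{-\alpha-\eta}$. The mixture laws have vanishing total variation distance even if all $n$ responses are revealed. Lemma A3.2 completes the proof. ∎

**Proof of Proposition 4.1.**

Both classes have $\beta=1/8<\alpha$ and $\varrho_T=1$, so Theorem 3.1 gives their rates.

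For the union, put $M=\lceil T^{1/12}\rceil$ and $A=\epsilon_0M^{-4}$. Let $\xi$ be a field of independent signs on $\mathbb Z^{16}$. Let $B\in C_c^\infty$ equal one on $[0,1]^{16}$. Fix $\kappa\in(0,1/4]$ with $(1+\kappa)/(1-\kappa)\le c_0$. Define
$$g(\mathbf z)=A\sum_c\xi(c)B(M\mathbf z-c),\qquad w(\mathbf z)=\kappa A\cos\big(A^{-2/3}z_1/2\big),$$
$$\Phi(\mathbf z)=1+A^{-1}w(\mathbf z)\,\xi(\lfloor M\mathbf z\rfloor).$$
For small $\epsilon_0$, we have $w\in\mathcal F^{(1)}$ and $g\in\mathcal F^{(2)}$. Apply Lemma A4 with $\Phi^\pm=\Phi$, $f^+=w$ and $f^-=g$.

Condition on the uniform points, and join two points if they use a common sign. At every point, $E\Phi=1$ and $E[\Phi g]=E[\Phi w]=w$. So at an isolated point, the two subdensities of a kept response differ by at most $CA^2(1+y^2)e^{|y|}\varphi(y)$. Each is at least $ce^{-|y|}\varphi(y)$. The squared Hellinger distance for that point is therefore $O(A^4)$.

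For a component with $m\ge2$ points, condition on the signs. The selection laws then agree, and the normal means differ by $O(A)$. By convexity, the squared Hellinger distance is at most $CmA^2$.

Components are independent, and the expected number of non-isolated points is at most $CT^2M^{-16}$. The squared Hellinger distance between $Q^+$ and $Q^-$ is thus at most
$$C\big(TA^4+T^2M^{-16}A^2\big)\le C\epsilon_0^2+o(1).$$
Finally, $\|\nabla w\|_2\asymp T^{-1/9}$, while $\|\nabla g\|_\infty=O(T^{-1/4})$. For small $\epsilon_0$, Lemmas A4 and A3.2 give the result. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory* 37.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics* 47.

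Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. *IEEE Transactions on Information Theory* 45.

de la Llave, R. and Obaya, R. (1999). Regularity of the composition operator in spaces of Hölder functions. *Discrete and Continuous Dynamical Systems* 5.

Dong, C., Gao, J., Peng, B. and Yan, Y. (2023). Estimation and inference for a class of generalized hierarchical models. arXiv:2311.02789.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet–vaguelette decomposition. *Applied and Computational Harmonic Analysis* 2.

Farrell, M. H., Liang, T. and Misra, S. (2021). Deep neural networks for estimation and inference. *Econometrica* 89.

Gallant, A. R. and White, H. (1992). On learning the derivatives of an unknown mapping with multilayer feedforward networks. *Neural Networks* 5.

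Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Hörmander, L. (1976). The boundary problems of physical geodesy. *Archive for Rational Mechanics and Analysis* 62.

Juditsky, A. B., Lepski, O. V. and Tsybakov, A. B. (2009). Nonparametric estimation of composite functions. *Annals of Statistics* 37.

Kohler, M. and Langer, S. (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* 49.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14.

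Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48.

Shintani, M. and Linton, O. (2004). Nonparametric neural network estimation of Lyapunov exponents and a direct test for chaos. *Journal of Econometrics* 120.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* 13.

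Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.
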